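# Overshoot versus convergence rate of causal-gain identifiers for multiple-output systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exponential error bound of recursive least squares with forgetting factor can be improved by changing its gain, when the bound must hold from every starting time. For noise-free systems with $m$ parameters, $n$ outputs, excitation window $S+1$ and excitation ratio $\kappa$, an explicit gain achieves rate $\lambda$ with overshoot $1+\kappa(\lambda^{-S}-1)$. If $m\ge 8\kappa^{\ln\kappa}$ and $S\ge5\lceil m/n\rceil-2$, no gain computed from past and present regressors improves on this by more than an absolute factor. The lower bound fails in fixed dimension, and also if the regressors are known one window ahead.

## 1 Introduction

The subject of this note is the transient behaviour of recursive least squares with forgetting factor (RLSFF), and of all identifiers that share its form. Exponential convergence of RLSFF under persistent excitation was proved for one output in [5]. Brüggemann and Bitmead [2] extended it to multiple outputs, with a bound $|\tilde\theta_k|^2\le\gamma\lambda^k|\tilde\theta_0|^2$ on the estimation error whose constants do not involve the dimensions. Since forgetting is used to follow parameter changes, one wants such a bound from every starting time. We call its constants the *overshoot* $\gamma$ and the *rate* $\lambda$, and we call $1/\ln(1/\lambda)$ the *time constant*. Bounds of this uniform kind are known for RLSFF [1], and sufficient conditions for them are known for a large family of multiple-output variants [6].

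Less is known about which pairs $(\gamma,\lambda)$ are impossible. Let $S+1$ be the length of the excitation window and $\kappa$ the ratio of the upper to the lower excitation level. The closest result we know is due to Chitour, Mason and Prandi [3]. It implies that the continuous-time gradient algorithm, with any constant scalar gain, has a worst-case time constant of order at least $\kappa$ windows. It does not apply to matrix gains, and RLSFF indeed attains every rate. One expects speed to be paid for in overshoot, as in the peaking phenomenon [10], but we know of no earlier result that gives this price for all gains.

We determine the price, up to an absolute constant, for bounds that do not depend on the dimensions. We consider noise-free systems with $m$ parameters and $n$ outputs, and gains that are arbitrary functions of the past and present regressors.

- A finite-window modification of RLSFF achieves $\gamma=1+\kappa(\lambda^{-S}-1)$ (Theorem 4). For $2\le m\le n+1$, RLSFF itself has $\gamma\ge\kappa/2000$ however it is tuned (Lemma 3).
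- Our main result is a lower bound for all such gains (Theorem 6). For every integer $L\ge1$, if $m\ge8\kappa^{L-1}$ and $S\ge5\lceil m/n\rceil-2$, then $\gamma\ge10^{-5}\kappa^{L/(L+1)}(\lambda^{-S}-1)$. This matches Theorem 4 up to a constant once $m\ge8\kappa^{\ln\kappa}$. Bounded overshoot then forces a time constant of order $S\kappa$.
- Both causality and large dimension are needed (Theorem 9). With one window of regressor preview, overshoot $26$ and time constant $2(S+1)\sqrt\kappa$ are achievable. For fixed $m$ and $S$, a causal gain achieves overshoot $3m$ and time constant $O(\sqrt\kappa\ln\kappa)$ as $\kappa\to\infty$.

## 2 Main results

The outputs $y_{k+1}\in\mathbb R^n$ are generated by
$$y_{k+1}=\psi_k^T\theta,\qquad k\ge0,$$
with known regressors $\psi_k\in\mathbb R^{m\times n}$ and an unknown parameter $\theta\in\mathbb R^m$. We study identifiers of the form
$$\hat\theta_{k+1}=\hat\theta_k+K_k\big(y_{k+1}-\psi_k^T\hat\theta_k\big).\tag{1}$$
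The error $\tilde\theta_k=\theta-\hat\theta_k$ satisfies $\tilde\theta_k=\Phi(k,j)\tilde\theta_j$, where $\Phi(j,j)=I$ and
$$\Phi(k,j)=(I-K_{k-1}\psi_{k-1}^T)\cdots(I-K_j\psi_j^T).$$
The RLSFF algorithm of [2], with forgetting factor $\lambda_0\in(0,1)$, output weight $T>0$ and initial matrix $P_{-1}>0$, is the case
$$K_k=P_{k-1}\psi_k\big(\lambda_0T+\psi_k^TP_{k-1}\psi_k\big)^{-1},\qquad P_k^{-1}=\lambda_0P_{k-1}^{-1}+\psi_kT^{-1}\psi_k^T.\tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $e_i$ for the unit coordinate vectors. Fix an integer $S\ge1$ and levels $0<\alpha\le\beta$, and put $N=S+1$ and $\kappa=\beta/\alpha$.

**Definition 1.** A sequence $\{\psi_k\}$ is *persistently exciting* (PE) if
$$\alpha I\le\sum_{i=j}^{j+S}\psi_i\psi_i^T\le\beta I\qquad\text{for all }j\ge0.$$

**Definition 2.** A *gain rule* is a map from regressor sequences to gain sequences. It is *causal* if $K_k$ depends only on $\psi_0,\dots,\psi_k$. It *achieves* $(\gamma,\lambda)$, where $\lambda\in(0,1)$, if for every PE sequence
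$$\|\Phi(k,j)\|^2\le\gamma\lambda^{k-j}\qquad\text{for all }k\ge j\ge0.\tag{3}$$

A rule may be designed with knowledge of $m,n,S,\alpha,\beta,\gamma$ and $\lambda$. Taking $k=j$ shows that $\gamma\ge1$. Replacing $(\psi_k,K_k)$ by $(c\psi_k,K_k/c)$ shows that the achievable pairs depend on $\alpha$ and $\beta$ only through $\kappa$, so we normalize $\beta$ as convenient.

The matrix $\Phi(k,j)$ is the response of the error to a parameter jump at time $j$. Uniformity in $j$ is essential here. The theorem in [2] concerns $j=0$ and $k\ge S$, and its constant can be made arbitrarily small by enlarging $P_{-1}$. The first lemma shows that no tuning has this effect on (3).

**Lemma 3.** *Let $2\le m\le n+1$. If the gain (2), with any $\lambda_0$, $T$ and $P_{-1}$, achieves $(\gamma,\lambda)$, then $\gamma\ge\kappa/2000$.*

**Proof.** Since $\gamma\ge1$, we may assume that $\phi=\sqrt{24/\kappa}\le1/2$. After a rotation of the outputs, $T$ is diagonal. Fix $j$ and set
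$$(a_j,a_{j+1},\dots)=(1,2,1,2,\dots),\qquad(a_{j-1},a_{j-2},\dots)=(-1,-2,-1,-2,\dots).$$
Let $\psi_i$ have the columns $e_1+\phi a_ie_2,\ e_3,\dots,e_m$, padded with zeros. The leading $2\times2$ block of $\psi_i\psi_i^T+\psi_{i+1}\psi_{i+1}^T$ has determinant at least $\phi^2$ and trace at most $4$. Also $\|\psi_i\|^2\le2$, and a window contains at least $N/3$ disjoint pairs of consecutive times. Every window sum therefore lies between $N\phi^2I/12$ and $2NI$, so a constant multiple of the sequence is PE.

We use the standard identity $\Phi(k,j)=\lambda_0^{k-j}P_{k-1}P_{j-1}^{-1}$, which follows from (2) (see e.g. [4]). Let $j\to\infty$ with $h=k-j\ge1$ fixed, so that the contribution of $P_{-1}$ vanishes. The $(2,1)$ entry of $\Phi(k,j)$ tends to the regression coefficient
$$\frac{\operatorname{Cov}(\mathbf 1_{i<j},\,a_i)}{\phi\operatorname{Var}(a_i)},$$
where the integer $i<k$ has probability $(1-\lambda_0)\lambda_0^{k-1-i}$. The event $i<j$ has probability $w=\lambda_0^h$, so the covariance has modulus at least $2w(1-w)$.

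If $\lambda_0\ge1/2$, choose $h$ with $w\in[1/3,2/3]$ and use $\operatorname{Var}(a_i)\le4$. Otherwise take $h=1$. The variance is then at most the mean of $(a_i-1)^2$, which is at most $9w$. In both cases the coefficient has modulus at least $1/(9\phi)$, whence $\gamma\ge\kappa/1944$. ∎

The overshoot can be reduced by keeping the gain formula in (2), with $T=I$ and $\lambda_0=\lambda$, and replacing the information matrix. With $s=\min\{k,S\}$, let
$$R_k=\lambda^s\alpha I+\sum_{i=1}^{s}\big(\lambda^{i-1}-\lambda^s\big)\psi_{k-i}\psi_{k-i}^T,\qquad K_k=\big(\lambda R_k+\psi_k\psi_k^T\big)^{-1}\psi_k.\tag{4}$$
Unlike RLSFF, this rule uses $S$ and $\alpha$. Adding a multiple of the identity is a known remedy for windup (see e.g. [9]), and tapered sums over a window are a standard device for building strict Lyapunov functions [7]. The Lyapunov argument below follows [2,5].

**Theorem 4.** *For all $m$, $n$ and $\lambda\in(0,1)$, the causal rule (4) achieves $(\gamma,\lambda)$ with*
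$$\gamma=1+\kappa\,(\lambda^{-S}-1).$$

**Proof.** Put $H_k=\psi_k\psi_k^T$. Substitution gives
$$\lambda R_k+H_k-R_{k+1}=\begin{cases}\lambda^{k+1}H_k,&k<S,\\[2pt] \lambda^{S+1}H_k+\lambda^S(1-\lambda)\Big(\sum_{i=0}^SH_{k-i}-\alpha I\Big),&k\ge S.\end{cases}$$
Thus $R_{k+1}\le\lambda R_k+H_k$ for a PE sequence. Since $\tilde\theta_{k+1}=(\lambda R_k+H_k)^{-1}\lambda R_k\tilde\theta_k$,
$$\tilde\theta_{k+1}^TR_{k+1}\tilde\theta_{k+1}\le\lambda^2\,\tilde\theta_k^TR_k(\lambda R_k+H_k)^{-1}R_k\tilde\theta_k\le\lambda\,\tilde\theta_k^TR_k\tilde\theta_k.$$
Moreover,
$$\lambda^S\alpha I\le R_k\le\big(\lambda^s\alpha+(1-\lambda^s)\beta\big)I\le\big(\lambda^S\alpha+(1-\lambda^S)\beta\big)I.$$
The ratio of the two outer bounds is the stated $\gamma$. ∎

We turn to lower bounds. The first uses a periodic regressor and does not need causality.

**Lemma 5.** *Let $m\ge2$ and $n(S-1)\ge m-2$. If a gain rule, causal or not, achieves $(\gamma,\lambda)$, then*
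$$\gamma\ge\frac{\kappa}{16}\big(\lambda^{-S/2}-1\big)^2.$$

**Proof.** Normalize $\beta=2$ and put $\phi=\kappa^{-1/2}$. Take a sequence of period $N$ in which the only nonzero columns of $\psi_0$ and $\psi_1$ are $e_1+\phi e_2$ and $e_1-\phi e_2$, respectively. Distribute the columns $\sqrt2e_3,\dots,\sqrt2e_m$ over $\psi_2,\dots,\psi_S$ and pad with zeros. Every window sum equals $\operatorname{diag}(2,2\phi^2,2,\dots,2)$, so the sequence is PE.

Let $x=e_2+\phi e_1$ and let $k$ be a multiple of $N$. Then $\Phi(k+1,k)$ fixes $x-2\phi e_1$ and $\Phi(k+N,k+1)$ fixes $x$. Hence
$$x=\Phi(k+N,k)x+2\phi\big[\Phi(k+N,k+1)-\Phi(k+N,k)\big]e_1.$$
Iterating over $r$ periods gives
$$x=\Phi(rN,0)x+2\phi\sum_{i=0}^{r-1}\big[\Phi(rN,iN+1)-\Phi(rN,iN)\big]e_1.$$
Apply (3) and let $r\to\infty$ to obtain $1\le4\phi\sqrt\gamma\sum_{i\ge1}\lambda^{iS/2}$, which is the claim. ∎

Lemma 5 matches Theorem 4 up to a constant when $\lambda^S\le1/2$. For slower rates it leaves a large gap: at bounded overshoot it permits a time constant of order $S\sqrt\kappa$, whereas Theorem 4 gives order $S\kappa$. The main theorem closes this gap for causal rules in large dimension.

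**Theorem 6.** *Let $L\ge1$ be an integer, and suppose that*
$$m\ge8\kappa^{L-1},\qquad S\ge5\lceil m/n\rceil-2.$$
*If a causal gain rule achieves $(\gamma,\lambda)$, then*
$$\gamma\ge10^{-5}\,\kappa^{L/(L+1)}\,(\lambda^{-S}-1).$$

For $n\ge m$ the condition on the window is simply $S\ge3$. In general it is within a factor of five of the condition $S+1\ge\lceil m/n\rceil$, without which no PE sequence exists.

The regressors will be chosen in response to the gains, in the manner of the resisting oracles of [8]. We maintain $L$ levels of slowly decaying error directions. Each direction is excited only through an admixture, of small size $t$, of a direction from the level below. The admixture is selected after the gain has been committed, so the identifier makes progress of order $t^2$ rather than $t$.

**Proof.** If $\lambda^S\le1/2$, then $(\lambda^{-S/2}-1)^2\ge(\lambda^{-S}-1)/6$ and Lemma 5 gives the result. Assume from now on that $\lambda^S>1/2$. Part I fixes the notation, Part II constructs the regressors, Part III verifies excitation, and Part IV derives the bound.

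*Part I:* Let $q=\lfloor(S+2)/5\rfloor$ and $\mu=1-\lambda^{2q}$. Then $qn\ge m$ and $2q\le5q-2\le S\le7q$. Consequently
$$\tfrac12>\mu\ge\tfrac27(1-\lambda^S)\ge\tfrac17(\lambda^{-S}-1).$$
Since $7\cdot9216<10^5$, it suffices to derive a contradiction from
$$\gamma<\frac{\mu\,\kappa^{L/(L+1)}}{9216}.\tag{5}$$
Define
$$t^2=\frac{4608\,\gamma}{\kappa},\qquad b=\frac{\mu}{2t^2},\qquad\varepsilon=\frac1{4\sqrt\gamma},\qquad\tau=\Big\lceil\frac{2\gamma}\mu\Big\rceil,\qquad d_\ell=(5\tau)^{L-\ell}.$$
By (5) and $\gamma\ge1$,
$$0<t<\tfrac12,\qquad b>\kappa^{1/(L+1)},\qquad\varepsilon\le\tfrac14,\qquad 8\le5\tau\le\kappa.$$
In particular, $m\ge8d_1$ and $\sum_{i=\ell}^Ld_i\le\frac54d_\ell$.

Divide time into consecutive blocks of length $q$. To *play* a subspace $U\subseteq\mathbb R^m$ in a block means to distribute an orthonormal basis of $U^\perp$ over the $qn$ regressor columns of that block, and to set the remaining columns to zero. Then $\sum_k|\psi_k^Tv|^2=\operatorname{dist}(v,U)^2$ over the block. Whatever the gains are, the transition matrix across the block fixes every vector of $U$.

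Normalize $\beta=8$. A window of $S+1$ times meets at most eight blocks and contains four consecutive whole blocks. A sequence of plays is therefore PE if any four consecutive subspaces $U_i$ satisfy
$$\sum_i\operatorname{dist}(v,U_i)^2\ge\frac8\kappa|v|^2\qquad\text{for all }v.\tag{6}$$
This holds whenever one of the four is $\{0\}$.

Round $r=0,\dots,\tau-1$ starts at time $k_r=2rq$ and consists of two blocks, in which we play subspaces $V_r$ and $W_{r+1}$. Part III will show that (6) holds already for each triple $(W_r,V_r,W_{r+1})$. Any four consecutive terms of $V_0,W_1,V_1,W_2,\dots$ contain such a triple. Thus, *at every stage of the construction, playing $\{0\}$ in all remaining blocks gives a PE sequence*. This uses only the triples completed by that stage. By causality, (3) applies to every transition matrix produced so far.

Let $B_r=\Phi(k_{r+1},k_r)$ and define
$$\Sigma_0=b^LI,\qquad\Sigma_{r+1}=(1+\mu/2)B_r\Sigma_rB_r^T+I,\qquad Q_r(v)=v^T\Sigma_r^{-1}v.$$
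We have $\Sigma_r\ge I$ and $\|\Sigma_{r+1}^{-1/2}B_r\Sigma_r^{1/2}\|^2\le(1+\mu/2)^{-1}$. Hence
$$Q_r(v)\le|v|^2,\qquad Q_{r+1}(B_rv)\le\frac{Q_r(v)}{1+\mu/2}.\tag{7}$$

*Part II:* We arrange that, for $r=0,\dots,\tau$, the subspace $W_r$ is an orthogonal sum $X_1\oplus\dots\oplus X_L$ with the following properties.

- (a) $Q_r(x)\le b^{-\ell}|x|^2$ for all $x\in X_\ell$.
- (b) $\dim X_L=1$, and $(1-r/\tau)d_\ell\le\dim X_\ell\le d_\ell$ for $\ell<L$.

For $r=0$, take any mutually orthogonal subspaces of dimensions $d_\ell$. (The subspace $W_0$ is not played.) Suppose now that (a) and (b) hold for some $r<\tau$.

For $\ell<L$, property (b) gives $\dim X_\ell\ge d_\ell/\tau=5d_{\ell+1}$. Split $X_\ell$ orthogonally as
$$X_\ell=Y_\ell\oplus Z_{\ell+1},\qquad\dim Z_{\ell+1}=3d_{\ell+1}.$$
Put $Y_L=X_L$ and choose any subspace $Z_1\perp W_r$ of dimension $3d_1$. By (a) for $\ell\ge2$, and by (7) for $\ell=1$,
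$$Q_r(z)\le b^{1-\ell}|z|^2\qquad\text{for }z\in Z_\ell.\tag{8}$$
Write $Y=\bigoplus_\ell Y_\ell$ and $Z=\bigoplus_\ell Z_\ell$, so that $Y\oplus Z=W_r\oplus Z_1$. Since
$$\dim(W_r\oplus Z_1)+\dim Z\le\big(\tfrac54+3+\tfrac{15}4\big)d_1\le m,$$
there is a linear isometry $F$ from $Z$ into $(W_r\oplus Z_1)^\perp$. In the first block of the round, play
$$V_r=\{Fz+\varepsilon z:\ z\in Z\}^\perp.$$

Let $A$ be the transition matrix across this block. It does not depend on later regressors, and $\|A\|\le\sqrt\gamma$ by Part I. The subspace $V_r$ contains $Y$ and all vectors $z-\varepsilon Fz$ with $z\in Z$. Therefore $Ay=y$ on $Y$, and
$$|Az-z|=\varepsilon|(A-I)Fz|\le\tfrac12|z|\qquad\text{for }z\in Z.\tag{9}$$

For each $\ell$, consider the vectors $z\in Z_\ell$ such that
$$y^TAz=0\quad\text{and}\quad y^T\Sigma_r^{-1}z=0\qquad\text{for all }y\in Y_\ell.\tag{10}$$
They form a subspace of dimension at least $3d_\ell-2\dim Y_\ell\ge\dim Y_\ell$. Choose a linear isometry of $Y_\ell$ into this subspace. Together these maps define an isometry $J:Y\to Z$. Set
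$$\Gamma y=A(y+tJy)=y+tAJy,\qquad y\in Y.$$
For $y\in Y_\ell$, both cross terms vanish by (10). Using (a), (8) and $bt^2=\mu/2$, we get
$$|\Gamma y|\ge|y|,\qquad Q_r(y+tJy)=Q_r(y)+t^2Q_r(Jy)\le(1+\mu/2)\,b^{-\ell}|y|^2.\tag{11}$$

Define the new levels from the top down by
$$X_L'=\Gamma Y_L,\qquad X_\ell'=\Gamma Y_\ell\cap\big(X_{\ell+1}'\oplus\dots\oplus X_L'\big)^\perp.$$
In the second block, play $W_{r+1}=X_1'\oplus\dots\oplus X_L'$.

By (11), $\Gamma$ is injective on each $Y_\ell$. So $\dim X_L'=1$, and for $\ell<L$,
$$d_\ell\ge\dim X_\ell'\ge\dim X_\ell-3d_{\ell+1}-\tfrac54d_{\ell+1}\ge\dim X_\ell-d_\ell/\tau.$$
This is (b) for $r+1$. Next let $x=\Gamma y\in X_\ell'$ with $y\in Y_\ell$. The second block fixes $x$, so $x=B_r(y+tJy)$. By (7) and (11),
$$Q_{r+1}(x)\le b^{-\ell}|y|^2\le b^{-\ell}|x|^2,$$
which is (a) for $r+1$.

*Part III:* We verify (6) for the triple just constructed. Let $\delta_1,\delta_2,\delta_3$ be the distances of $v\in\mathbb R^m$ from $W_r,V_r,W_{r+1}$, and let $\Pi$ be the orthogonal projection onto $Z$. For a unit vector $z\in Z$ we have $Fz\perp W_r$ and $Fz+\varepsilon z\perp V_r$. Taking inner products with $v$, subtracting, and maximizing over $z$ gives
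$$\varepsilon|\Pi v|\le\delta_1+\sqrt{1+\varepsilon^2}\,\delta_2.$$
The point of $W_{r+1}$ nearest to $v$ has the form $\Gamma y$ with $y\in Y$. By (9),
$$|\Gamma y|\le2|y|,\qquad|\Pi\Gamma y|=t|\Pi AJy|\ge\tfrac t2|y|.$$
It follows that
$$|v|\le\delta_3+\frac4t\big(|\Pi v|+\delta_3\big)\le\frac4{t\varepsilon}\Big(\delta_1+\sqrt{1+\varepsilon^2}\,\delta_2+\tfrac54\varepsilon\,\delta_3\Big).$$
As $\varepsilon\le1/4$, the squares of the three coefficients in the bracket sum to less than $9/4$. The Cauchy–Schwarz inequality yields
$$|v|^2\le\frac{36}{t^2\varepsilon^2}\big(\delta_1^2+\delta_2^2+\delta_3^2\big)=\frac\kappa8\big(\delta_1^2+\delta_2^2+\delta_3^2\big).$$
This proves (6) and completes the induction.

*Part IV:* After $\tau$ rounds, play $\{0\}$ forever. The resulting sequence is PE. Property (a) on the line $X_L$ gives $\|\Sigma_\tau\|\ge b^L$. On the other hand, expand the recursion for $\Sigma_\tau$ and apply (3). Since $(1+\mu/2)\lambda^{2q}\le1-\mu/2$,
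$$\|\Sigma_\tau\|\le\gamma(1-\mu/2)^\tau b^L+\gamma\sum_{i\ge0}(1-\mu/2)^i\le\gamma e^{-\gamma}b^L+\frac{2\gamma}\mu\le\frac{b^L}2+\frac{2\gamma}\mu.$$
Thus $b^L\le4\gamma/\mu$, and (5) gives $b^L<\kappa^{L/(L+1)}$. This contradicts $b>\kappa^{1/(L+1)}$. ∎

**Corollary 7.** *Suppose that $m\ge8\kappa^{\ln\kappa}$ and $S\ge5\lceil m/n\rceil-2$. For every $\lambda\in(0,1)$, the infimum $\gamma^*$ of the overshoots achieved by causal rules at rate $\lambda$ satisfies*
$$10^{-6}\big(1+\kappa(\lambda^{-S}-1)\big)\le\gamma^*\le1+\kappa(\lambda^{-S}-1).$$

**Proof.** The upper bound is Theorem 4. For the lower bound, take $L=\lfloor\ln\kappa\rfloor+1$ in Theorem 6, so that $\kappa^{L/(L+1)}\ge\kappa/e$, and combine the result with $\gamma^*\ge1$. ∎

**Remark 8.** Theorem 6 assumes nothing about the continuity, memory or computational cost of the rule. It covers gradient algorithms, Kalman filters for random-walk parameter models, and RLS with any regressor-driven choice of output weights, forgetting or resetting. It does not cover gains that depend on the measured outputs, or identifiers that store output data outside $\hat\theta_k$.

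The last theorem shows that causality and large dimension are both needed. If either is dropped, the time constant of order $\sqrt\kappa$ permitted by Lemma 5 is attained, up to a logarithm in the second case.

**Theorem 9.** *Let $m$, $n$, $S\ge1$ and $\kappa\ge1$ be arbitrary.*

*(i) A rule in which $K_k$ depends on $\psi_0,\dots,\psi_{k+S}$ achieves $\gamma=26$ with time constant $2N\sqrt\kappa$.*

*(ii) A causal rule achieves $\gamma=3m$ with time constant $C\ln(mC)$, where $C=32\,mN^{5/2}\sqrt\kappa$.*

**Proof.** *Part (i):* Divide time into consecutive windows of length $N$. For a window starting at $k_0$, let $G$ be its sum of $\psi_i\psi_i^T$, and use within it
$$\bar R_k=2\sqrt\kappa\,G+\sum_{k_0\le i<k}\psi_i\psi_i^T,\qquad K_k=\big(\bar R_k+\psi_k\psi_k^T\big)^{-1}\psi_k.$$
For $k_0\le j\le k\le k_0+N$ we have $\Phi(k,j)=\bar R_k^{-1}\bar R_j$. Across the whole window this equals $aI$, where $a=2\sqrt\kappa/(1+2\sqrt\kappa)\ge2/3$. Across part of it, $\Delta=\bar R_k-\bar R_j$ satisfies $0\le\Delta\le G$, so
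$$\|I-\Phi(k,j)\|\le\|G^{-1/2}\|\,\|G^{1/2}\bar R_k^{-1}G^{1/2}\|\,\|G^{-1/2}\Delta G^{-1/2}\|\,\|G^{1/2}\|\le\tfrac12.$$
An arbitrary interval consists of at most two partial windows and at least $(k-j)/N-2$ whole ones. Hence $\|\Phi(k,j)\|\le(3/2)^4a^{(k-j)/N}$. The claim follows from $(3/2)^8<26$ and $\ln(1/a)\ge1/(4\sqrt\kappa)$.

*Part (ii):* Normalize $\beta=1$, so that $\|\psi_k\|\le1$. Put
$$p=2\ln(mC),\qquad\delta=2N/C,\qquad\lambda=e^{-2/(pC)},\qquad\Lambda=\lambda^{-p/2}.$$
Then $\lambda$ has the stated time constant, and $1\le\Lambda^N\le1+\delta\le2$. At time $k$, let $v$ run over all columns of the matrices $\lambda^{-(k-j)/2}\Phi(k,j)$ with $0\le j\le k$. Define
$$M_k=\sum_v|v|^{p-2}vv^T,\qquad f_k=\operatorname{tr}M_k=\sum_v|v|^p,\qquad g_k=\|M_k\psi_k\|.$$

The gain is a normalized descent step for $f_k$. Choose a unit vector $c_k$ such that $u_k=\psi_kc_k$ satisfies $|M_ku_k|=g_k$. Let $w_k=M_ku_k/g_k$, or $w_k=0$ if $g_k=0$, and set
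$$K_k=\frac1{2p}w_kc_k^T.$$
This rule is causal, and $I-K_k\psi_k^T$ sends $v$ to $v'=v-\frac1{2p}w_k\,u_k^Tv$. With $M'=\sum_v|v'|^{p-2}v'v'^T$, we have $M_{k+1}=\Lambda M'+I$.

Let $\varphi(v)=|v|^{p-2}v$. On the segment from $v$ to $v'$, its Jacobian has norm at most $p(1+\frac1{2p})^{p-2}|v|^{p-2}\le2p|v|^{p-2}$. Hence
$$|\varphi(v')-\varphi(v)|\le|v|^{p-2}|u_k^Tv|.\tag{12}$$
The same Jacobian bound, Taylor's formula for $|v|^p$ and $u_k^TM_ku_k\le g_k$ give
$$\operatorname{tr}M'\le f_k-\tfrac12g_k+\tfrac14u_k^TM_ku_k\le f_k-\tfrac14g_k,$$
and therefore
$$f_{k+1}\le\Lambda\big(f_k-\tfrac14g_k\big)+m.\tag{13}$$

We next show that $g_k$ cannot be small throughout a window. For $|u|\le1$,
$$M'u-M_ku=\sum_v\big(\varphi(v')-\varphi(v)\big)v^Tu-\frac{w_k^Tu}{2p}\sum_v\varphi(v')\,v^Tu_k.$$
By (12) and the Cauchy–Schwarz inequality, the first sum has norm at most $\sqrt{g_k|M_ku|}$. By (12), the second sum has norm at most $|M_ku_k|+u_k^TM_ku_k\le2g_k$. Since $M'\ge0$ and $N\ge2$,
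$$|M_{k+1}u|\ge|M'u|\ge|M_ku|-\sqrt{g_k|M_ku|}-g_k\ge\Big(1-\frac1{2N}\Big)|M_ku|-Ng_k.$$
Fix $j\le i\le j+S$, and iterate this from $j$ to $i$ with $u=\psi_ic$ for an arbitrary unit vector $c$. As $|M_i\psi_ic|\le g_i$, we obtain
$$\|M_j\psi_i\|\le2N\sum_{k=j}^{j+S}g_k.$$
The PE condition, applied to a leading eigenvector of $M_j$, shows that some such $i$ has $\|M_j\psi_i\|\ge\|M_j\|/\sqrt{N\kappa}\ge f_j/(m\sqrt{N\kappa})$. Thus $\sum_{k=j}^{j+S}g_k\ge8\delta f_j$, and (13) gives
$$f_{j+N}\le(1+\delta)f_j-2\delta f_j+2Nm=(1-\delta)f_j+2Nm.$$
From $f_0=m$ and (13) we also have $f_k\le2Nm$ for $k<N$. By induction, $f_k\le2Nm/\delta=mC=e^{p/2}$ for all $k$. Every column $v$ therefore satisfies $|v|^2\le e$, and so $\|\Phi(k,j)\|^2\le em\,\lambda^{k-j}\le 3m\,\lambda^{k-j}$. ∎

## 3 Conclusion

For identifiers of the form (1) with causal, regressor-driven gains, the best dimension-free overshoot at rate $\lambda$ is $1+\kappa(\lambda^{-S}-1)$ up to an absolute constant, for every $S\ge3$. A finite-window modification of RLSFF attains it. At bounded overshoot, regressor preview reduces the dependence of the time constant on $\kappa$ from linear to square root, and fixing the dimension does so up to a logarithm.

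We have not optimized the numerical constants. We leave open whether a dimension polynomial in $\kappa$ suffices in Corollary 7, and what happens for shorter windows or for regressors restricted to have shift structure.
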